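# Search Topology by Counting Tree Arcs: A Short Proof of a Corrected Theorem on Causal Graphs and $h^+$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann (2011a) gave a criterion, based on a fragment of the causal graph, for a state not to be a local minimum under $h^+$, together with a bound on its exit distance. We show that this theorem is false as printed: three small tasks meet the criterion at a local minimum, and a fourth violates the bound. We make four repairs, none of which can be dropped, and give a short proof of the repaired theorem. The proof counts arcs in spanning arborescences, and so needs no reordering of relaxed plans and no auxiliary planning tasks. Hoffmann's local criterion follows in repaired form. His global criterion follows with its original bound, under one added restriction on recoverable side effects.

## 1. Introduction

Many successful planners are guided by approximations of $h^+$, the length of a shortest plan that ignores delete lists (e.g., Bonet & Geffner, 2001; Hoffmann & Nebel, 2001). In many benchmarks, $h^+$ has no local minima (Hoffmann, 2005). Hoffmann (2011a) traced this phenomenon to causal graphs. His main result, Theorem 2 of that article, extracts a dependency graph from an optimal relaxed plan for a state $s$. It asserts that, if the graph is "successful", then $s$ is not a local minimum and an exit lies within an explicit distance.

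The published proof is long. It sorts the relaxed plan by variable, splices inverted operator sequences into it, builds a path by induction over abstracted tasks, and then revisits the construction to allow short-cuts. Can this machinery be avoided? Our proof rests on the following observation:

> *A relaxed plan spends one operator on each new value of a variable. Every spanning arborescence of these values costs the same, whatever its root.*

We cannot prove the theorem as printed, because both of its conclusions are false. We prove it with three repairs to the hypothesis and one to the bound. All cases of the original criterion are retained, and a counterexample shows that each repair is needed.

Section 2 fixes notation, Section 3 illustrates the idea, and Section 4 summarizes the repairs. Sections 5 and 6 state the results, Section 7 discusses related work, and Section 8 concludes. Complete proofs and the counterexamples are in Appendix A. No result of the original article is assumed.

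## 2. Background

A *planning task* $(X,s_I,s_G,O)$ has variables with finite domains of size at least two, an initial state, a goal, and operators $o=(\mathrm{pre}_o,\mathrm{eff}_o)$. The goal, preconditions and effects are partial states, viewed as sets of *facts* $(x,c)$, and $\mathrm{pre}_o\cap\mathrm{eff}_o=\emptyset$. Applying $o$ in state $u$ gives $u[o]$. The set $\mathrm{post}_o$ consists of $\mathrm{eff}_o$ and the preconditions of $o$ on variables it does not affect. A fact is *relevant* if it is a goal or a precondition. By $\mathrm{Rel}_{-o}$ we denote the goals and the preconditions of operators other than $o$.

The *domain transition graph* $DTG_x$ has a *transition* $t=(c,c')$ with operator $o$ whenever $\mathrm{eff}_o(x)=c'\neq c$ and $\mathrm{pre}_o(x)$ is $c$ or undefined. The preconditions and effects of $o$ on other variables are the *conditions* and *side effects* of $t$. We call $t$ *relevant* if $(x,c')$ is. An *inverse* of $t$ is a transition $(c',c)$ whose conditions are among those of $t$; if one exists, $t$ is *invertible*. The *support graph* $SG$ has an arc $(y,x)$ if a relevant transition of $x$ has a condition on $y$. The *diameter* of a digraph is its largest finite distance.

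For each side effect $(y,d)$ of $t$, the set $\mathrm{ctx}(t)$ contains $(y,\mathrm{pre}_o(y))$ if this is defined, and otherwise all $(y,e)$ with $e\ne d$. A *context* selects one of these facts for each side effect. The transition $t$ has:

- *irrelevant side effect deletes* if no fact of $\mathrm{ctx}(t)$ is relevant.
- *self-irrelevant deletes* if $\mathrm{ctx}(t)\cup\{(x,c)\}$ is disjoint from $\mathrm{Rel}_{-o}$.
- *replaceable side effect deletes* if $\mathrm{ctx}(t)$ contains no goal, and each operator other than $o$ with a precondition in $\mathrm{ctx}(t)$ has a *substitute*: an operator with the same effect whose precondition lies in $\mathrm{post}_o$.
- *recoverable side effect deletes* if two things hold. First, $t$ has irrelevant side effect deletes, or each context $\psi$ has a *recovering operator* $r$ with $\mathrm{pre}_r\subseteq\mathrm{post}_o$ and $\psi\cap\mathrm{Rel}_{-o}\subseteq\mathrm{eff}_r\subseteq\psi$. Second, no side effect of $t$ is a goal or a precondition of a non-recovering operator.

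Preconditions are relevant, so we have:

**(O1)** If $t$ has irrelevant side effect deletes and a side effect $(y,d)$, then $o$ has no precondition on $y$, and all values of $y$ other than $d$ are irrelevant.

For a set of operators $\Pi$ and a set of facts $K$, let $\mathrm{cl}(\Pi,K)$ be the least superset of $K$ that contains $\mathrm{eff}_o$ whenever it contains $\mathrm{pre}_o$, for $o\in\Pi$. We call $\Pi$ a *relaxed plan* for $K$ if $s_G\subseteq\mathrm{cl}(\Pi,K)$. The least size of a relaxed plan for $s$ is $h^+(s)$.

Let $0<h^+(s)<\infty$. An *exit* is a state reachable from $s$ that has value $h^+(s)$ and a successor of smaller value. The distance to a nearest exit is $ed(s)$. The state $s$ is a *local minimum* if every path to an exit has a step that increases $h^+$. Since $h^+(u)\le 1+h^+(u[o])$, the first state below $h^+(s)$ on any path from $s$ directly follows an exit. Hence:

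**(O2)** If a path of length $\ell$ from $s$ ends below $h^+(s)$, then $ed(s)\le\ell-1$. If the path never exceeds $h^+(s)$, then $s$ is not a local minimum.

## 3. An Illustrative Example

Suppose an optimal relaxed plan drives a truck over two-way roads and then loads a package. Let $U$ be the set of places visited, including the start. The moves that first reach each place form a tree with $|U|-1$ arcs.

Now put the truck anywhere in $U$. From there, some arborescence spans $U$, again with $|U|-1$ arcs. Using its moves instead of the old ones gives a relaxed plan of the same size. So the truck can travel to the package without $h^+$ exceeding its initial value, and loading then removes one operator from the plan. If moves depend acyclically on further variables, we take one arborescence per variable.

It does not matter how the truck reached its place, with one exception. If an old move has a useful side effect, we may discard it only after executing it. In that case we keep the truck on the original tree.

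## 4. Synopsis of Technical Results

Theorem 1 is Hoffmann's Theorem 2 with the following repairs. Example $i$ in Appendix A.3 refutes the statement obtained by omitting only R$i$.

| Repair | What the printed argument overlooks | What changes |
|---|---|---|
| R1 | A condition true in $s$ may fail once its variable has moved. | Such conditions also yield arcs. |
| R2 | The last operator may disable the moves needed to recover its deletes. | Recovery may not rely on those moves. |
| R3 | The plan may use a recovering operator for another context. | One context must then suffice. |
| R4 | A short-cut may skip a move whose side effect is needed. | Such variables are measured along a tree. |

Theorems 2 and 3 correspond to his local and global criteria (his Theorems 3 and 4).

## 5. Analyzing a Given Relaxed Plan

Fix a state $s$ with $0<h^+(s)<\infty$ and an optimal relaxed plan $P$, listed in an executable order. Fix $o_0\in P$ taking a relevant transition $t_0=(s(x_0),c_0)$ of a variable $x_0$. Let $P_<$ and $P_>$ be the parts of $P$ before and after $o_0$. Let $F_0$ consist of $s$ and the effects of $P_<$.

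The definitions below are Hoffmann's, except for the marked repairs.

**Definition 1.** *The* operators for *$x_0$ are just $o_0$. Those for $x\neq x_0$ are the operators of $P_<$ with a relevant effect on $x$. The* dependency graph *$(V,A)$ is the least graph that contains $x_0$, and that contains $y$ and $(y,x)$ whenever an operator for $x\in V$ has a precondition on $y\ne x$ that is false in $s$. Put $W=V\setminus\{x_0\}$.*

**[R1]** *Also add $(y,x)$ whenever an operator for $x\in V$ has a precondition on $y\in W\setminus\{x\}$ that is true in $s$.*

*For $x\in W$, the graph $G_x$ has as vertices the values of $x$ in $F_0$. Its* original *arcs are the relevant transitions between these values whose operators lie in $P_<$. For each original arc with a relevant inverse, $G_x$ also contains at least one such inverse, called* induced.

Three sets describe the damage that $o_0$ may do and the means of undoing it:

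- $C_0=\mathrm{ctx}(t_0)\cup\{(x_0,s(x_0))\}$.
- $R$ consists of the goals, the preconditions of $P\setminus\{o_0\}$, and the preconditions of the operators of induced arcs.
- $S_1=\mathrm{post}_{o_0}\cup S'\cup S''$. Here $S'$ holds the facts of $s$ on variables unaffected by $o_0$, by $P_<$ and by the operators of induced arcs. The set $S''$ holds the facts of $F_0$ on $W$, provided that $o_0$ affects no variable of $W$ **[R2:** and $C_0$ contains no condition of an arc of any $G_x$**]**. Otherwise $S''$ is empty.

**Definition 2.** *The dependency graph is* successful *if:*

1. *It is acyclic.*
2. *One of the following holds.*
   - *(a) Some subsequence of $P_>$ is executable in the relaxation from $S_1$ and adds all of $R\cap C_0\cap F_0$.*
   - *(b) $(x_0,s(x_0))\notin R$, and $t_0$ has replaceable side effect deletes.*
   - *(c) $(x_0,s(x_0))\notin R$, and $t_0$ has recoverable side effect deletes.* **[R3]** *Moreover, if a side effect of $t_0$ lies in $R$, then $\mathrm{ctx}(t_0)\cap R$ has at most one fact per variable.*
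3. *Each arc of each $G_x$ either has self-irrelevant deletes, or is invertible or induced and has irrelevant side effect deletes and no side effects on $W$.*

For the bound we need the trees of Section 3. For $x\in W$, let $U_x$ consist of $s(x)$ and the relevant values of $x$ in $F_0$. For each $c\in U_x\setminus\{s(x)\}$, take the first operator of $P_<$ that achieves $(x,c)$. Take its transition into $c$, starting at $s(x)$ if the operator has no precondition on $x$. Each such arc starts at a value of $U_x$ reached earlier. So these arcs form an arborescence $T_x\subseteq G_x$ on $U_x$, rooted at $s(x)$.

A fact is *needed* if it is a goal, a precondition in $P$, or a relevant fact on $W$. We call $x$ *noisy* if an arc of $T_x$ has a needed side effect that is false in $s$, and *quiet* otherwise. Short-cuts are governed by the following condition:

$(*)$ Every arc of $G_x$ satisfies the second alternative of Definition 2(3). Every other relevant transition of $x$ has no conditions and has irrelevant side effect deletes.

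**Definition 3.** *For quiet $x$, let $H_x=G_x$.* **[R4]** *For noisy $x$, let $H_x$ consist of $T_x$ and the arcs of $G_x$ that reverse arcs of $T_x$.*

*Let $\delta(x)=\min(\mathrm{diam}\,G_x,\mathrm{diam}\,DTG_x)$ if $x$ is quiet and satisfies $(*)$, and $\delta(x)=\mathrm{diam}\,H_x$ otherwise. Put*

$$\mathrm{cost}(x_0)=1,\qquad \mathrm{cost}(y)=\delta(y)\sum_{(y,x)\in A}\mathrm{cost}(x)\quad(y\in W),\qquad \mathrm{cost}=\sum_{x\in V}\mathrm{cost}(x).$$

Our exit path establishes the conditions of $t_0$ recursively. Counting arcs shows that a relaxed plan of size at most $|P|$ remains available, and the last step removes an operator from it. This gives the main result:

**Theorem 1.** *If the dependency graph is successful, with repairs R1–R3, then $s$ is not a local minimum and $ed(s)\le\mathrm{cost}$, with cost as repaired by R4. In cases (2a) and (2b), $ed(s)\le\mathrm{cost}-1$.*

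The proof is in Appendix A.1. Omitting R1–R3 and treating every variable as quiet gives back the printed statement.

## 6. Criteria on the Support Graph

The next criteria do not refer to a relaxed plan.

**Definition 4.** *Let $t_0$ be a relevant transition of a goal variable $x_0$. Its* global graph *is the least graph containing $x_0$, an arc $(y,x_0)$ for each condition variable $y$ of $t_0$, and all $SG$ arcs into vertices other than $x_0$. These other vertices are called* inner.

*If $t_0$ leaves $s(x_0)$, its* local graph *is built in the same way from only those conditions that are false in $s$.* **[R1]** *Afterwards, $(y,x_0)$ is added for each inner vertex $y$ on which $t_0$ has a condition.*

*Either graph is* successful *if:*

1. *It is acyclic.*
2. *$t_0$ has replaceable or recoverable side effect deletes.* **[R3]** *If only the latter holds and some side effect is relevant, then $\mathrm{ctx}(t_0)$ has at most one relevant fact per variable.*
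3. *Each relevant transition of an inner vertex either has self-irrelevant deletes, or is invertible and has irrelevant side effect deletes and no side effects on inner vertices.*

Hoffmann lists a third option in item 2, namely $\mathrm{ctx}(t_0)\cap\mathrm{Rel}_{-o_0}=\emptyset$. This is a special case of replaceability.

The *static cost* of such a graph is defined by the recursion of Definition 3. The factor for $x$ is now the length of a longest simple path in $DTG_x$. It is reduced to $\mathrm{diam}\,DTG_x$ if:

$(**)$ All relevant transitions of $x$ have no conditions and satisfy the second alternative of Definition 4(3). **[R4, for local graphs only]** They also have no relevant side effects.

A goal variable $x$ is *open* if $s(x)\ne s_G(x)$.

**Theorem 2.** *Let $0<h^+(s)<\infty$, and let $x_0$ be an open variable from which no nonempty $SG$ path leads to an open variable. Suppose the local graphs of all relevant transitions leaving $s(x_0)$ are successful, with the repairs above. Then $s$ is not a local minimum, and $ed(s)$ is at most their largest static cost. The bound drops by one if all these transitions have replaceable side effect deletes.*

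**Theorem 3.** *Suppose all global graphs are successful, including R3. Then there are no local minima, and $ed(s)$ is at most the largest static cost of a global graph whenever $0<h^+(s)<\infty$. The bound drops by one if all relevant transitions of goal variables have replaceable side effect deletes.*

The proofs are in Appendix A.2. Theorem 3 differs from its printed counterpart only by R3. That clause holds automatically if each side-effect variable of $t_0$ is Boolean or occurs in its conditions. In particular, Hoffmann's basic result stands unchanged: an acyclic support graph with invertible transitions and no side effects admits no local minima.

The repairs also leave his benchmark guarantees untouched. His Proposition 1 uses recoverability only for a Boolean side effect. His Proposition 2 uses case (2a), with $W$ containing at most one vehicle, whose moves have no conditions or side effects.

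## 7. Related Work

The closest work is Hoffmann (2011a) and its conference version (Hoffmann, 2011b). We know of no other proof, and of no earlier report of the errors. We keep his overall strategy of moving within the values visited by the relaxed plan and then deleting an operator. The cases of Lemma 3, the choice of $o_0$ in Lemma 4, and the remark that shortest paths avoid irrelevant values also follow his arguments. Trading an operator for its inverse goes back to Hoffmann (2005).

Establishing conditions recursively along an acyclic causal graph is standard (Jonsson & Bäckström, 1995; Williams & Nayak, 1997; Helmert, 2006). Red-black planning uses acyclicity and invertibility in a related way to repair relaxed plans (Katz, Hoffmann, & Domshlak, 2013).

What we add is Lemma 2, which accepts arbitrary arborescences. This one lemma serves for monotone paths, for short-cuts, and for irreversible moves.

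## 8. Conclusion

Once repaired, the connection between causal graphs and $h^+$ follows from a recursive walk and a count of tree arcs. We do not claim that our repairs are the weakest possible. In particular, we have not determined whether Theorem 3 needs R3.

## Appendix A. Proofs and Examples

### A.1 Analyzing a Given Relaxed Plan

Assume that the dependency graph is successful. Call an arc of $G_x$ *final* if it has self-irrelevant deletes. We use three elementary properties.

**(P1)** *Let $(y,e)$ be a condition of an arc of $G_x$, or of $t_0$ with $x=x_0$. If $y\notin W$, then $e=s(y)$. If $y\in W$, then $e\in U_y$ and $(y,x)\in A$.*

Indeed, $(y,e)$ is a precondition of an operator for $x$, so it is relevant and lies in $F_0$. The rest is Definition 1 with R1; by acyclicity, no arc leaves $x_0$.

**(P2)** *A non-final arc $(c,c')$ of $H_x$ has irrelevant side effect deletes, no side effects on $W$, and a reverse arc in $H_x$.*

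The first two claims are Definition 2(3). It follows that $(x,c)$ is relevant, as the arc would otherwise be final. Being invertible or induced, the arc therefore has a reverse in $G_x$, and hence one in $H_x$.

**(P3)** *Let $\Pi$ be a relaxed plan for $K$, and let $\Pi'\subseteq\Pi$. Call a fact* required *if it lies in $K$ or is an effect of $\Pi\setminus\Pi'$, and is also a goal or a precondition in $\Pi'$. Then $\Pi'$ is a relaxed plan for any set containing the required facts.*

To see this, run $\Pi$ and skip the removed operators.

**The walk.** We maintain a current state $u$, initially $s$, and a *position* $p_x$ for each $x\in W$, initially $s(x)$. We call Prepare$(t_0)$, defined as follows.

> **Prepare$(t)$.** Go through the conditions $(y,e)$ of $t$ with $y\in W$, taking each variable before its ancestors in $(V,A)$. For each, choose a shortest route from $p_y$ to $e$. For each arc $t'$ of the route in turn, call Prepare$(t')$. Then, if $t'$ is final, stop the entire walk. Otherwise execute its operator and move $p_y$ to its head.

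In the *plain walk*, routes lie in $H_y$. The *fast walk* differs only in routing through $DTG_y$ when $y$ is quiet and satisfies $(*)$. Route arcs outside $G_y$ are *short-cuts*.

At any time, let $K$ be the set of relevant facts among the following: the facts of $s$ outside $W$, the facts $(x,p_x)$, and the side effects of the arcs of the trees $T_x$ executed so far.

**Lemma 1.** *Both walks are executable and maintain $K\subseteq u$. Whenever $p_x\in U_x$, every relevant value in $U_x$ is reachable from $p_x$ in $H_x$. Each walk ends after at most $\mathrm{cost}-1$ steps, with $p_x\in U_x$ for all $x$. At that point $o_0$ is applicable, or the operator of a final arc of some $H_x$ leaving $p_x$ is.*

*Proof.* We begin with reachability. If $x$ has used no short-cut, (P2) leads back to $s(x)$, from where $T_x$ spans $U_x$. Otherwise $(*)$ holds and $H_x=G_x$. If $s(x)$ is then relevant, every tree arc has a reverse in $G_x$. If it is irrelevant, the tree arcs leaving it have no precondition on $x$, so their heads are reachable from $p_x$ as well. With (P1), all routes therefore exist.

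A shortest $DTG_y$ path to a relevant value uses only relevant transitions. For the operator leaving an irrelevant intermediate value has no precondition on $y$, and could be taken one step earlier. So by $(*)$, short-cuts have no conditions and have irrelevant side effect deletes. Together with (P2), this shows that a step on $y$ deletes no relevant fact on another variable. The only possible fact of $K$ on $y$ is $(y,p_y)$, so $K\subseteq u$ is maintained.

Routing $y$ changes only the positions of $y$ and its ancestors. By acyclicity the recursion terminates. By the chosen order, Prepare$(t)$ disturbs neither the conditions it has already established nor the position of the variable of $t$. Conditions outside $W$ lie in $K$ by (P1). Thus the operator of $t$ is applicable when the call returns.

A completed route of $y$ ends in $U_y$. When the walk stops, an unfinished route waits at a final arc or at an arc with conditions, and hence at a vertex of $G_y$. This vertex is $s(y)$ or is relevant, so it also lies in $U_y$.

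Finally, let $n(x)$ count the calls on transitions of $x$. Then $n(x_0)=1$, and $n(y)\le\delta(y)\sum_{(y,x)\in A}n(x)$ by (P1). So there are at most $\mathrm{cost}$ calls. Each step belongs to a different call, and none belongs to the call on $t_0$. $\square$

The next lemma is the counting argument.

**Lemma 2.** *Suppose that, at some point of either walk, $p_x\in U_x$ for all $x\in W$. Let $B_x$ be any arborescence in $H_x$ that is rooted at $p_x$ and spans the vertices reachable from $p_x$.*

1. *In the relaxation, the operators of the $B_x$ achieve all relevant facts of $F_0$ on $W$. They need only those facts of $K$ that lie on $W$ or are conditions of their arcs.*
2. *$K$ has a relaxed plan $\Pi$ with $|\Pi|\le h^+(s)$ that consists of $o_0$, $P_>$, the operators of all $B_x$, and part of $P_<$.*

*Proof.* Run the $B_x$ in topological order, each from its root. By (P1), their conditions are available in time. By Lemma 1, they cover all relevant values in $U_x$. This proves part 1.

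For part 2, call an operator of $T_x$ *dropped* if it does not occur in $B_x$. We claim that its needed side effects lie in $s$, or lie in $K$ and outside $W$. For quiet $x$, they lie in $s$ by definition. For noisy $x$, each arc of $T_x$ is the only arc of $H_x$ entering the subtree below it. If that subtree does not contain $p_x$, the arc belongs to $B_x$. If it does, the walk has executed the arc, and the claim follows from (P2) and the definition of $K$.

In particular, an operator dropped from one tree occurs in no other tree. Form $\Pi$ from $P$ by removing the dropped operators and adding those of all $B_x$. The tree $T_x$ has $|U_x|-1$ distinct operators. The vertices of $B_x$ lie in $U_x$, so $B_x$ has at most that many. Each variable thus adds no more operators than it drops, and $|\Pi|\le|P|$.

By part 1 and the claim, $\mathrm{cl}(\Pi,K)$ contains all relevant facts of $s$ and all needed effects of dropped operators. By (P3), the remaining operators of $P$ now reach the goal. $\square$

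**Lemma 3.** *From the last state $u$ of either walk, a state below $h^+(s)$ is reached in one step in cases (2a) and (2b), and in at most two steps in case (2c).*

*Proof.* Suppose first that the walk stopped at a final arc of $H_x$, with operator $o$. This arc leaves $p_x$, so we can choose $B_x$ to contain it. Then $o$ belongs to the plan $\Pi$ of Lemma 2. It deletes no fact of $K\cap\mathrm{Rel}_{-o}$, so $\Pi\setminus\{o\}$ is a relaxed plan for $u[o]$ by (P3).

Otherwise, let $v=u[o_0]$, take any $\Pi$ from Lemma 2, and put $\Pi_0=\Pi\setminus\{o_0\}$. Then $|\Pi_0|<h^+(s)$, and $R$ contains the goals and all preconditions of $\Pi_0$. We have $K\subseteq F_0$. We also have $K\setminus v\subseteq C_0$, since by (O1) a side effect on $x_0$ during the walk can only have been $(x_0,c_0)$.

*Case (2a).* The set $\mathrm{cl}(\Pi_0,v)$ contains all relevant facts of $S_1$:

- $\mathrm{post}_{o_0}$ holds in $v$.
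- $P_<$ affects every variable of $W$. So the relevant facts of $S'$ lie in $K$, and $o_0$ leaves them alone.
- If $S''\neq\emptyset$, then by its definition with R2, the facts used in Lemma 2(1) survive in $v$. They yield the relevant facts of $S''$.

The subsequence given by (2a) lies in $\Pi_0$, so $\mathrm{cl}(\Pi_0,v)$ also contains $R\cap C_0\cap F_0$. It therefore contains $K\cap R$ and $\mathrm{eff}_{o_0}$. By (P3), it contains the goal.

*Case (2b).* Replace each operator of $\Pi_0$ that has a precondition in $\mathrm{ctx}(t_0)$ by its substitute. The substitutes are applicable in $v$ and supply the same effects. Neither the goal nor the remaining operators use a fact of $C_0$. By (P3), $h^+(v)\le|\Pi_0|$.

*Case (2c).* If $t_0$ has irrelevant side effect deletes, case (2b) applies. Otherwise, let $L=\mathrm{ctx}(t_0)\cap R$ if a side effect of $t_0$ lies in $R$, and $L=\mathrm{ctx}(t_0)\cap R\cap K$ if not. By R3, respectively by $K\subseteq u$, the set $L$ extends to a context. Its recovering operator $r$ is applicable in $v$.

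Obtain $\Pi'$ from $\Pi_0$ by removing all operators that have a side effect of $t_0$ as a precondition. Such operators exist only under the first choice of $L$. They are recovering operators, so their effects lie in $\mathrm{ctx}(t_0)$.

Now consider a fact required by (P3) for $\Pi'\subseteq\Pi$. It lies in $R\cap\mathrm{Rel}_{-o_0}$ and is not a side effect of $t_0$. If it concerns a side-effect variable, it therefore lies in $L$, and $r$ adds it. If not, it holds in $v$, because $(x_0,s(x_0))\notin R$, and $r$ leaves it alone. Thus $\Pi'$ is a relaxed plan for $v[r]$. $\square$

*Proof of Theorem 1.* The plain walk keeps every $p_x$ in $U_x$, so by Lemma 2 it never exceeds $h^+(s)$. Lemma 3 extends it to a state below $h^+(s)$. If this takes two steps, the intermediate state has $h^+(v)\le1+h^+(v[r])\le h^+(s)$. By (O2), $s$ is not a local minimum. The bounds follow from Lemmas 1 and 3 for the fast walk, again by (O2). $\square$

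### A.2 Criteria on the Support Graph

**Lemma 4.** *Let $P$ be an optimal relaxed plan for $s$. Every variable with a precondition in $P$ is open or is an $SG$-ancestor of an open variable. Under the hypotheses of Theorem 2, some $o_0\in P$ has a successful dependency graph that is contained in one of the local graphs. It satisfies (2b) if $t_0$ has replaceable side effect deletes, and (2c) otherwise.*

*Proof.* By optimality, each operator of $P$ has a *product*: a fact false in $s$ that it is the first to achieve, and that is a goal or a precondition of a later operator. If the operator has a precondition on $y$ and a product on $z$, then $y=z$ or $(y,z)\in SG$. Following products forward shows that both $y$ and $z$ are open or are ancestors of an open variable. This proves the first claim. It also shows that an operator with a precondition on $x_0$ has products only on $x_0$.

Start at the first achiever of the goal on $x_0$. While the current operator has a precondition on $x_0$ that is false in $s$, pass to the first achiever of that precondition. This chain ends at an operator $o_0$ taking a relevant transition $t_0$ out of $s(x_0)$.

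Every operator of $P$ with a precondition on $x_0$ lies on the chain. This follows by backward induction along $P$, since its product is the goal on $x_0$ or a later precondition on $x_0$. So only $o_0$ can require $(x_0,s(x_0))$. Induced arcs bring no new conditions, and hence $(x_0,s(x_0))\notin R$.

By construction, the dependency graph of $o_0$ is contained in the local graph of $t_0$. Each item of Definition 4 now implies the corresponding item of Definition 2. $\square$

*Proof of Theorem 2.* Apply Theorem 1 to the graph of Lemma 4. Each $\delta(x)$ is at most the length of a longest simple path in $DTG_x$. If $(**)$ holds in its local form, then $x$ is quiet and satisfies $(*)$, so $\delta(x)\le\mathrm{diam}\,DTG_x$. The cost recursion is monotone in the graph and in the factors. $\square$

*Proof of Theorem 3.* An $SG$ cycle through a goal variable would appear in a global graph, so there is none. Given $s$, we can thus choose $x_0$ as in Theorem 2. Its local graphs lie within global graphs and so are successful. Lemma 4 yields a successful dependency graph inside a global graph $\Gamma$, and by Theorem 1, $s$ is not a local minimum. The bound follows as before, unless some noisy $x\in W$ satisfies $(**)$ in $\Gamma$.

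In that case we aim for a different operator. Let $o$ be the first operator of $P$ that has a relevant effect on $x$ and another effect $(y,d)\notin s$ that is a goal or a precondition in $P$. It exists because $x$ is noisy and its relevant transitions have no side effects on $W$. By $(**)$ and (O1), $o$ has no precondition outside $x$, and $(y,s(y))$ is irrelevant.

Consider the transition $t=(s(y),d)$ of $o$. If $y$ is a goal variable, $t$ satisfies Definition 4(2). Otherwise, by Lemma 4, $y$ is an inner vertex of some global graph. Definition 4(3) then makes the side effect deletes of $t$ replaceable, vacuously.

So (2b) or (2c) holds with $y,o$ in place of $x_0,o_0$, and (2b) holds under the additional hypothesis of the theorem. The new dependency graph is the vertex $y$ alone or the single arc $(x,y)$. In the latter case $x$ satisfies $(*)$, and is quiet by the choice of $o$. The graph is therefore successful, with cost at most $1+\mathrm{diam}\,DTG_x$.

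This is at most the static cost of $\Gamma$, because $x$ reaches $x_0$ through variables of the original $W$, whose factors are all at least one. Theorem 1 gives the bound. $\square$

### A.3 Counterexamples

We write operators as "precondition $\to$ effect". Variables are Boolean with value $0$ in $s$ unless stated otherwise. A variable *flips* under a condition if it has operators in both directions with that condition.

**Example 1 (R1).** Let $x$ flip under $y=1$, and let $y$ flip under $x=0$. Let $o_0$ be $x=1,y=0\to x_0=1$, and let the goal be $x_0=1$.

The optimal relaxed plan sets $y$, sets $x$, and applies $o_0$. Without R1, the only arcs are $(y,x)$ and $(x,x_0)$, and the graph is successful. But $o_0$ never becomes applicable. The reachable states have $(x,y)=(0,0)$, $(0,1)$ or $(1,1)$, and each has $h^+=3$. So $s$ is a local minimum.

For a variant, let $y$ flip unconditionally and add the goal $x=0$. Now $SG$ is acyclic. All four states with $x_0=0$ have $h^+=3$, and reaching the precondition of $o_0$ takes three steps. So $ed(s)=3$, whereas Hoffmann's Theorems 2 and 3 both give the bound $2$.

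**Example 2 (R2).** Let $x$ flip under $x_0=0$, let the goal be $g=1$, and take

$$o_0:\ x_0=0,\,x=1\to x_0=1,\qquad r:\ x_0=1,\,x=0\to x_0=0,\,g=1.$$

The optimal relaxed plan sets $x$ and then applies $o_0$ and $r$. We have $W=\{x\}$ and $C_0=\{(x_0,0)\}$. Without R2, $S_1$ contains $(x,0)$, so $\langle r\rangle$ witnesses (2a).

Setting $x$ leaves $h^+=3$. After $o_0$, no operator is applicable. So $s$ is a local minimum.

**Example 3 (R3).** Let $y\in\{a,b,d\}$ with $s(y)=a$. The goal is $x_0=1$, $y=a$, $g=1$, and the operators are

$$o_0:\ z=0\to x_0=1,\,z=1,\,y=d,\qquad q:\ y=b\to g=1,$$

$$r_a:\ y=d\to y=a,\qquad r_b:\ y=d\to y=b.$$

The optimal relaxed plan is $\langle o_0,r_b,q\rangle$, and $W=\emptyset$. The two contexts have the recovering operators $r_a$ and $r_b$, so (2c) holds without R3.

Only $o_0$ is applicable in $s$. Afterwards $h^+$ is still $3$, as $r_a$, $r_b$ and $q$ are all required. Both successors of that state have $h^+=\infty$. So $s$ is a local minimum. This also refutes Hoffmann's Theorem 3.

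**Example 4 (R4).** Let $x\in\{0,1,2,3,\star\}$ with $s(x)=0$. There are moves in both directions along the line $0,1,2,3$, and moves from $\star$ to each number. A *jump* with empty precondition sets $x=\star$. None of these has conditions, and the only side effect is that the move from $2$ to $3$ sets $f=1$. The other operators are

$$o_0:\ x=3\to x_0=1,\qquad q_c:\ x_0=1,\,x=c\to g_c=1\quad\text{for each value }c\text{ of }x.$$

The goal sets $x_0$, $f$ and all five $g_c$ to $1$.

In every reachable state with $x_0=0$, a relaxed plan needs four moves, $o_0$, and all five $q_c$. So an optimal plan for $s$ consists of the three forward moves, the jump, $o_0$ and the $q_c$, and $h^+(s)=10$. The graph is successful by (2b), and $G_x=DTG_x$ has diameter $2$. The printed bound is $ed(s)\le2$, which requires a state below $10$ within three steps.

The only way to set $x_0=1$ in three steps is to jump, move to $3$, and apply $o_0$. A relaxed plan then needs four moves for the other values of $x$, the move from $2$ to $3$ for $f$, and all five $q_c$. That is again ten operators, so $ed(s)>2$.
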